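# Adding Equations to Locks: Proof Irrelevance and the Theories of Simply Typed Lock Calculi

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logical framework $\mathsf{CLLF}_{\mathcal P}$ of Honsell, Liquori, Maksimović and Scagnetto records calls to oracles by monadic types called *locks*. We ask which equations between proofs can be added to locks. We work in the simply typed fragment, with closed constraints that have not been verified, and with equations that are schematic in types. We show that the canonical terms of this fragment are normal forms for cartesian closed categories with idempotent strong monads. We then prove that every equation between distinct canonical terms forces some nesting of locks, possibly the empty one, to be proof-irrelevant. With at most two locks, every equation is equivalent to finitely many such irrelevance axioms, and every theory is decidable. With three locks both statements fail. For zero, one, two and three locks the number of theories is $2$, $3$, $\aleph_0$ and $2^{\aleph_0}$. The first of these counts is Statman's maximality theorem.

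## 1 Introduction

Honsell, Liquori, Maksimović and Scagnetto [1, 2] extend the logical framework LF with *lock types* $\mathcal L^{\mathcal P}_{N,\sigma}[\rho]$. An inhabitant is a proof of $\rho$ that becomes available once an external tool has verified the constraint $\mathcal P$ on $N:\sigma$. Nested locks record a dependence on several such verifications.

A locked proof can be used before its constraint is verified, as long as the result carries the same lock. Writing $p$ for the constraint, the canonical system $\mathsf{CLLF}_{\mathcal P}$ of [1] expresses this by the rule

$$
\frac{\Gamma,x{:}\tau\vdash L_pM\Leftarrow L_p\rho\qquad \Gamma\vdash A\Rightarrow L_p\tau}{\Gamma\vdash L_p\,(M[U_pA/x])\Leftarrow L_p\rho}\ (\textit{Nested Unlock}).
$$

This is Moggi's `let`, except that the term does not record where the `let` took place.

One motivation given in [1] for locks is that they accommodate proof-irrelevant attitudes to evidence. The system nevertheless distinguishes $L_px$ from $L_py$. One may choose to identify them, or to identify proofs only when they depend on several oracles at once. For a word $w=p_1\cdots p_n$, put $L_w=L_{p_1}\cdots L_{p_n}$ and consider the *irrelevance axiom*

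$$
\mathrm{Irr}(w):\qquad x{:}a,\ y{:}a\ \vdash\ L_w\,x=L_w\,y\ \Leftarrow\ L_w\,a .
$$

*Is there anything else that one could add?*

Without locks, the answer is given by Statman's theorem [4]. Adding all type instances of a new equation to the simply typed $\lambda$-calculus identifies all terms of the same type. In our notation, every new equation is equivalent to $\mathrm{Irr}(\varepsilon)$.

We answer the question for the simply typed fragment $\mathsf{CL}_I$ of $\mathsf{CLLF}_{\mathcal P}$, where $I$ is a set of closed, unverified constraints. A *model* is a cartesian closed category with an idempotent strong monad for each $p\in I$. A *theory* is the set of equations valid in a class of models, under all interpretations of the atomic types.

**Main Theorem.** *Let $I$ be finite.*

1. *A family of strong monads interprets the terms of $\mathsf{CL}_I$ independently of their derivations if and only if the monads are idempotent. Two terms agree in all models if and only if they are identical.*
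2. *Every equation between distinct terms entails $\mathrm{Irr}(w)$ for some word $w$.*
3. *Every theory axiomatized by irrelevance axioms is decidable.*
4. *If $|I|\le 2$, every theory is axiomatized by at most two irrelevance axioms. There are $2$, $3$ and $\aleph_0$ theories for $|I|=0,1,2$.*
5. *If $|I|\ge 3$, there is an infinite independent family of equations, none of which is equivalent to a set of irrelevance axioms. There are $2^{\aleph_0}$ theories, and some are undecidable.*

The threshold has a combinatorial explanation. Along a branch of a term, the available locks form a stack, which a lock extends and an unlock may shorten. With two locks, and ignoring repetitions, all the stacks met along a branch are prefixes of one alternating word. With three locks they can form a branching tree. An equation can then forbid information to pass from one branch of the tree to another, while leaving both branches proof-relevant.

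Section 2 introduces $\mathsf{CL}_I$ and proves coherence. Section 3 proves the Separation Lemma, which is the main tool. Section 4 applies it to irrelevance axioms, to two and three locks, and to the reading of locks as function types. Section 5 discusses related work.

## 2 The Canonical System $\mathsf{CL}_I$

### 2.1 Syntax and Type System

Fix a finite set $I$ of lock names. Each stands for a closed constraint $(\mathcal P,N,\sigma)$ that the oracle has not confirmed. The rule $(O{\cdot}Unlock)$ of [1] is therefore unavailable. Where it is available, it makes a lock type isomorphic to its body.

Types, atomic terms and canonical terms are given by

$$
\sigma::=a\mid\sigma\to\tau\mid L_p\sigma,\qquad A::=x\mid A\,M\mid U_pA,\qquad M::=A\mid\lambda x.M\mid L_pM,
$$

where $a$ ranges over countably many type variables. Object constants are treated as variables. Terms are taken up to renaming of bound variables, which we keep distinct and fresh. The rules are *(Nested Unlock)* and

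$$
\frac{x{:}\sigma\in\Gamma}{\Gamma\vdash x\Rightarrow\sigma}\,(\textit{Var})\qquad
\frac{\Gamma\vdash A\Rightarrow\sigma\to\tau\quad\Gamma\vdash M\Leftarrow\sigma}{\Gamma\vdash A\,M\Rightarrow\tau}\,(\textit{App})\qquad
\frac{\Gamma\vdash A\Rightarrow a}{\Gamma\vdash A\Leftarrow a}\,(\textit{Atom})
$$

$$
\frac{\Gamma,x{:}\sigma\vdash M\Leftarrow\tau}{\Gamma\vdash\lambda x.M\Leftarrow\sigma\to\tau}\,(\textit{Abs})\qquad
\frac{\Gamma\vdash M\Leftarrow\rho}{\Gamma\vdash L_pM\Leftarrow L_p\rho}\,(\textit{Lock}).
$$

The substitution in *(Nested Unlock)* replaces a variable by an atomic term, so it creates no redex.

### 2.2 Models and Coherence

Let $\mathcal C$ be a cartesian closed category with strong monads $(T_p,\eta,\mu)$ for $p\in I$. An assignment of objects to type variables interprets all types and contexts, with $L_p$ read as $T_p$. We use the same letters for types and contexts and for their interpretations.

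A derivation $D$ denotes a morphism $|D|:\Gamma\to\sigma$, as in [7]. The rule *(Lock)* composes with $\eta$. The rule *(Nested Unlock)*, with premises $D_1$ and $D_2$, denotes $|D_1|^\dagger\circ\langle\mathrm{id},|D_2|\rangle$. Here $f^\dagger:\Gamma\times T_p\tau\to T_p\rho$ is the strong Kleisli extension of $f:\Gamma\times\tau\to T_p\rho$, and it satisfies

$$
f^\dagger\circ(\mathrm{id}\times\eta)=f. \tag{1}
$$

Restricting attention to derivations loses no expressive power.

**Lemma 2.1.** *Every term of Moggi's metalanguage with function types and monads $T_p$ denotes $|D|$ for some derivation $D$, uniformly in $\mathcal C$.*

*Proof.* With one monad, reduction by $\beta$, by $\mathsf{let}\ x=\eta\,t\ \mathsf{in}\ t'\to t'[t/x]$ and by associativity of $\mathsf{let}$ is strongly normalizing [9]. Forgetting indices preserves reduction steps, so the same holds with several monads.

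A normal term has one of the forms $\lambda x.t$, $\eta\,t$, $n$ or $\mathsf{let}\ x=n\ \mathsf{in}\ t$, where $n$ is a variable applied to normal terms. By induction on types, expand the third form to $\lambda x.n\,x$ or $\mathsf{let}\ x=n\ \mathsf{in}\ \eta\,x$, until it occurs only at type variables. The resulting terms are exactly those built by the six rules. ∎

**Definition 2.2.** $\mathcal C$ is a *model* if every $T_p$ is idempotent, that is, $\eta T_p=T_p\eta$. Equivalently, $\mu$ is invertible, and these two maps are its inverse.

An idempotent monad on a cartesian closed category is strong if and only if it preserves finite products. Indeed, a strength makes the algebras an exponential ideal, and a reflective subcategory is an exponential ideal exactly when its reflector preserves finite products [8, A4.3.1]. Conversely, $X\times TY\to TX\times TY\cong T(X\times Y)$ is a strength.

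To interpret terms rather than derivations, we use Fitch-style contexts [11]. A *stack* is given by
$$\Xi::=\cdot\mid\Xi,x{:}\sigma\mid\Xi,p,$$
and its *word* is its sequence of lock names. Typing in a stack, written $\Vdash$, uses *(Var)*, *(App)*, *(Atom)*, *(Abs)* and

$$
\frac{\Xi,p\Vdash M\Leftarrow\sigma}{\Xi\Vdash L_pM\Leftarrow L_p\sigma}\qquad\qquad
\frac{\Xi,p\Vdash A\Rightarrow L_p\sigma\qquad p\text{ does not occur in }\Xi'}{\Xi,p,\Xi'\Vdash U_pA\Rightarrow\sigma}.
$$

These rules are deterministic: a judgement determines the stack and the type of every subterm occurrence.

In a model, define functors $F_\Xi:\mathcal C\to\mathbf{Set}$ by

$$
F_\cdot=\mathcal C(1,-),\qquad F_{\Xi,x:\sigma}=F_\Xi\circ(-)^\sigma,\qquad F_{\Xi,p}=F_\Xi\circ T_p .
$$

They preserve finite products. Constant functions and units give natural transformations $\mathrm{wk}:F_\Xi\to F_{\Xi,\Xi'}$. If $\Xi$ ends in $p$, then $F_\Xi$ sends the unit of $T_p$ to a bijection.

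A term $t$ of type $\sigma$ in $\Xi$ has a *value* $[\![t]\!]_\Xi\in F_\Xi(\sigma)$, defined as follows.

- The value of $x$ in $\Xi,x{:}\sigma$ is the element selected by applying $F_\Xi$ to the name $1\to\sigma^\sigma$ of the identity. In longer stacks it is the image of this element under $\mathrm{wk}$.
- $[\![A\,M]\!]_\Xi=F_\Xi(\mathrm{ev})([\![A]\!]_\Xi,[\![M]\!]_\Xi)$.
- $[\![\lambda x.M]\!]_\Xi=[\![M]\!]_{\Xi,x:\sigma}$ and $[\![L_pM]\!]_\Xi=[\![M]\!]_{\Xi,p}$.
- $[\![U_pA]\!]_{\Xi,p,\Xi'}=\mathrm{wk}(u)$, where $u$ is the unique element with $F_{\Xi,p}(\eta)(u)=[\![A]\!]_{\Xi,p}$.

**Theorem 2.3 (Coherence).** *Let $D$ derive $\Gamma\vdash M\Leftarrow\sigma$. Then $\Gamma\Vdash M\Leftarrow\sigma$, and in every model $|D|$ is the uncurrying of $[\![M]\!]_\Gamma$. Conversely, if strong monads $T_p$ always give equal denotations to derivations of the same judgement, then they are idempotent.*

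*Proof.* Say that $t$ has *stable value* $u$ at $\Xi$ if, in every extension of $\Xi$, it is typable with value $\mathrm{wk}(u)$.

Let $D$ derive a judgement of either kind, with context $\Gamma$ and subject $t$. Let $\theta$ send each variable of $\Gamma$ to an atomic term of the same type with a stable value at $\Xi$. Let $\gamma\in F_\Xi(\Gamma)$ be the tuple of these values. We prove two claims by induction on $D$, for all $\Xi$ and $\theta$.

(a) $t\theta$ has stable value $F_\Xi|D|(\gamma)$ at $\Xi$.

(b) If $t=L_pM$ and $\Xi$ ends in $p$, then $M\theta$ is typable in $\Xi$, and its value $u$ satisfies $F_\Xi(\eta)(u)=F_\Xi|D|(\gamma)$.

The hypothesis on $\theta$ persists in extensions of $\Xi$, and $\mathrm{wk}$ is natural. So for (a) it suffices to type and evaluate $t\theta$ at $\Xi$ itself.

The cases *(Var)*, *(App)* and *(Atom)* are immediate. For *(Abs)* with premise $D_1$, extend $\theta$ by $x\mapsto x$ at $\Xi,x{:}\sigma$. The new tuple is $F_\Xi(\Lambda\,\mathrm{id})(\gamma)$, where $\Lambda$ denotes currying. Claim (a) follows from $|D_1|^\sigma\circ\Lambda\,\mathrm{id}=\Lambda|D_1|$.

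For *(Lock)*, claim (b) follows from claim (a) for the premise.

For *(Nested Unlock)*, let $\Xi$ end in $p$. By (a), $A\theta$ has stable value $F_\Xi|D_2|(\gamma)$, and this equals $F_\Xi(\eta)(u_0)$ for a unique $u_0$. In any extension of $\Xi$, the prefix $\Xi_1$ ending at the last $p$ extends $\Xi$. By naturality, the value of $A\theta$ in $\Xi_1$ is $F_{\Xi_1}(\eta)(\mathrm{wk}\,u_0)$. Hence $U_p(A\theta)$ has stable value $u_0$ at $\Xi$. Apply (b) to $D_1$, with $\theta$ extended by $x\mapsto U_p(A\theta)$. Using (1), we obtain
$$F_\Xi(\eta)(u)=F_\Xi|D_1|(\gamma,u_0)=F_\Xi|D|(\gamma).$$

For these last two rules, (a) at $\Xi$ follows from (b) at $\Xi,p$. The latter says that $u=[\![t\theta]\!]_\Xi$ satisfies
$$F_\Xi(T_p\eta)(u)=F_\Xi(\eta T_p)\big(F_\Xi|D|(\gamma)\big),$$
and $T_p\eta=\eta T_p$ is invertible. This completes the induction.

Now take $\Xi=\Gamma$ and $\theta=\mathrm{id}$. Uncurrying gives $F_\Gamma\cong\mathcal C(\Gamma,-)$ and sends $\gamma$ to the identity. This proves the first assertion.

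For the converse, consider $z{:}L_pa\vdash L_pL_pU_pz\Leftarrow L_pL_pa$. Applying *(Nested Unlock)* at the inner lock gives a derivation denoting $\eta T_p$. Applying it at the outer lock gives one denoting $T_p\eta$. ∎

The checking algorithm of [1] selects one derivation by a priority convention. This does not remove the need for idempotence, since $\eta T_p$ and $T_p\eta$ still have the same canonical form.

We may now write $|M|$ for the denotation of a term in a model.

**Definition 2.4.** An *equation* $M=N$ is a pair of canonical terms derivable in the same context at the same type. It is *valid* in a model if $|M|=|N|$ under every assignment of objects to type variables. A set of equations *entails* the equations valid in all its models. A *theory* is a set of equations closed under entailment. It is *decidable* if an algorithm decides which equations belong to it.

Every equation is equivalent to its $\lambda$-closure, so in general arguments we take equations to be closed.

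## 3 The Metatheory of Equations

### 3.1 Irrelevance and Clashes

For $w=p_1\cdots p_n$, let $T_w=T_{p_1}\cdots T_{p_n}$, and let $\eta_w:\mathrm{Id}\to T_w$ be the composite of the units. Write $v\sqsubseteq w$ if there is a weakly increasing, letter-preserving map from the positions of $v$ to those of $w$. This is the subword order, with consecutive repetitions ignored. When $v\sqsubseteq w$, multiplications and units give a natural transformation $T_v\to T_w$.

A *bit* is an object $Y$ with two points $0_Y,1_Y:1\to Y$. It is *collapsed* if the points coincide. Morphisms of bits preserve both points. If $Y$ is a bit, then so is $T_pY$, with points $\eta\circ0_Y$ and $\eta\circ 1_Y$. Let $\mathbb B_X$ be the bit $X^{X\times X}$ whose points name the two projections.

**Lemma 3.1.** *In a model, the following are equivalent:*

1. *$\mathrm{Irr}(w)$ is valid;*
2. *$T_w\mathbb B_X$ is collapsed for every $X$;*
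3. *any two parallel morphisms into an object $T_wX$ are equal.*

*If these hold and $w\sqsubseteq w'$, then $\mathrm{Irr}(w')$ is valid, and $F_\Xi(X)$ has at most one element for every $X$ and every stack $\Xi$ with word $w'$.*

*Proof.* Clearly (3) implies (1), and (1) implies (2). Assume (2). Let $G:\mathcal C\to\mathbf{Set}$ preserve finite products and receive a natural transformation from $H=\mathcal C(1,T_w-)$.

The sets $H(1)$ and $G(1)$ are singletons. By (2), the two points of $\mathbb B_X$ select the same element of $H(\mathbb B_X)$. By naturality, they select the same element $b\in G(\mathbb B_X)$. For $u,u'\in G(X)$, the element $G(\mathrm{ev})(b,u,u')$ then equals both $u$ and $u'$. So $G(X)$ has at most one element.

This applies to $G=\mathcal C(Z,T_{w'}-)$ for every $Z$ and every $w'\sqsupseteq w$. It also applies to $G=F_\Xi$, which receives a transformation from $\mathcal C(1,T_{w'}-)$ by inserting constant functions. ∎

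A canonical term consists of a *prefix* of abstractions and locks, followed by an atomic *body*. The shape of the prefix is determined by the type of the term. The body is a head variable subjected to a sequence of applications and unlocks, whose shape is determined by the type of the head.

To compare two terms of the same type in the same stack, name their prefix variables alike. If the heads differ, we call the pair of bodies a *clash*. If the heads agree, corresponding arguments have the same stack and type, and we compare them recursively. Two terms are distinct exactly when they have a clash.

**Definition 3.2.** The *trace* of a clash in a closed equation is the sequence $c_1,\dots,c_k$ of locks and unlocks strictly above it in the syntax tree, read from the root. Its *words* are $w_0=\varepsilon$ and

$$
w_i=\begin{cases}w_{i-1}\,p&\text{if }c_i=L_p,\\ \text{the longest prefix of }w_{i-1}\text{ ending in }p&\text{if }c_i=U_p.\end{cases}
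$$

Thus $w_i$ is the word of the stack immediately beneath $c_i$.

**Lemma 3.3.** *If every clash of $M=N$ has a word $w_i$ such that $\mathrm{Irr}(w_i)$ is valid in $\mathcal C$, then $M=N$ is valid in $\mathcal C$.*

*Proof.* For each clash, take the subterms of $M$ and $N$ immediately beneath the corresponding $c_i$, or the whole terms if $i=0$. They have the same stack and type, so their values agree by Lemma 3.1. Outside these subterms $M$ and $N$ coincide. Values are compositional, so $[\![M]\!]=[\![N]\!]$, and Theorem 2.3 applies. ∎

### 3.2 Separation

To obtain consequences of an equation, we carry a bit from a clash to the root of the term.

**Definition 3.4.** A *flow* along a trace $c_1,\dots,c_k$ consists of bits $Y_0,\dots,Y_k$ and morphisms of bits

$$
g_i:T_pY_i\to Y_{i-1}\quad\text{if }c_i=L_p,\qquad\qquad g_i:Y_i\to T_pY_{i-1}\quad\text{if }c_i=U_p.
$$

**Lemma 3.5 (Separation).** *If $M=N$ is valid in $\mathcal C$, then $Y_0$ is collapsed for every flow in $\mathcal C$ along the trace of any of its clashes.*

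*Proof.* Let $M=M_0,M_1,\dots,M_m$ be the terms visited by the comparison on the way to the clash. Let $A_j$ be the body of $M_j$, let $x_j$ be its head, and let $\sigma_j$ be the type of $M_j$. For $j<m$, the term $M_{j+1}$ is an argument of $x_j$ in $A_j$. The corresponding terms $N_j$ have the same prefixes. They have the same heads for $j<m$, while the head of $N_m$ differs from $x_m$.

Assign the bit $Y_i$ to each position on this branch that has exactly $i$ locks and unlocks strictly above it. Let $Z_j$ be the bit at $A_j$, and $Z'_j$ the bit at $M_j$. In particular $Z'_0=Y_0$. Interpret every type variable by
$$B=Z_0\times\dots\times Z_m .$$
The separate coordinates will let a variable behave differently at each of its occurrences on the branch.

*Step 1: a logical relation.* Let $(-)^\circ$ erase all locks and unlocks from types and terms. Interpret erased types in the full hierarchy of sets over $\{0,1\}^{m+1}$. Define a relation $R$ between elements $s$ of $\sigma^\circ$ and points $e:1\to\sigma$ as follows.

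- At a type variable, $(b_0,\dots,b_m)$ is related just to $\langle (b_0)_{Z_0},\dots,(b_m)_{Z_m}\rangle$.
- At $\sigma\to\tau$, $s\mathrel Re$ if $s'\mathrel Re'$ always implies $s\,s'\mathrel Re\,e'$.
- At $L_p\sigma$, $s\mathrel Re$ if $e=\eta\circ e'$ for some $e'$ with $s\mathrel Re'$.

By induction on a derivation $D$ of a term $t$, related environments give related values to $t^\circ$ and $|D|$. The only nonstandard case is *(Nested Unlock)*. There $A$ evaluates to some $\eta\circ e'$, with $e'$ related to the value of $A^\circ$. By (1), the conclusion evaluates as the first premise does with $x$ bound to $e'$. On the erased side, $x$ is replaced by $A^\circ$. The induction hypothesis for the first premise therefore applies.

In particular, $M^\circ\mathrel R|M|$ and $N^\circ\mathrel R|N|$.

*Step 2: coordinates.* Every type ends in a type variable. Let $\sigma\{Z\}$ be the interpretation of $\sigma$ in which only this final occurrence is changed from $B$ to $Z$. The functor $\sigma\{-\}$ is a composite of exponentials and monads $T_p$, so it preserves products. A point $e$ of $\sigma$ is thus a tuple of points $e^j$ of $\sigma\{Z_j\}$. Likewise, an element $s$ of $\sigma^\circ$ is a tuple of $\{0,1\}$-valued functions $s^j$.

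Define $R^j$ by the clauses of Step 1, using $R$ for arguments and relating $b$ to $b_{Z_j}$ at the final type variable. Induction on $\sigma$ shows that if $s^j\mathrel{R^j}e^j$ for all $j$, then $s\mathrel Re$. At a lock type this uses preservation of products by $T_p$.

An $R^j$-related pair at type $\rho$ yields one at $\tau\to\rho$ by forming constant functions. It yields one at $L_p\rho$ by composing with $\eta$. We call these operations *padding*.

*Step 3: readers and writers.* Suppose that pairs $s_y\mathrel Re_y$ have been chosen for the prefix variables $\vec y$ of $M_j$. For $s\in\sigma_j^\circ$, let $\beta_j(s)$ be coordinate $j$ of $s\,s_{\vec y}$. Define $\mathrm{rd}_j:\sigma_j\to Z'_j$ by recursion on the prefix, where $\mathrm{rd}$ denotes the map for the remaining prefix.

- For the empty prefix, take the projection $B\to Z_j$.
- For an abstraction over $y$, apply to $e_y$ and then use $\mathrm{rd}$.
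- For a lock $c_i=L_p$, take $g_i\circ T_p(\mathrm{rd})$.

Since the $g_i$ preserve points, the same recursion proves

$$
s\mathrel Re\quad\Longrightarrow\quad \mathrm{rd}_j\circ e=\beta_j(s)_{Z'_j}. \tag{2}
$$

For $j<m$, let $\rho_j$ be the part of the type of $x_j$ that follows the argument $M_{j+1}$. The locks on the way to its final type variable correspond to the unlocks between $M_{j+1}$ and the root of $A_j$, innermost first. Define $\mathrm{wr}_j:Z'_{j+1}\to\rho_j\{Z_j\}$ by recursion on $\rho_j$, where $\mathrm{wr}$ denotes the map for the remaining type.

- At the final type variable, take the identity.
- At an arrow, use $\mathrm{wr}$ and form a constant function.
- At a lock corresponding to $c_i=U_p$, take $T_p(\mathrm{wr})\circ g_i$.

Again by recursion,

$$
(\text{the constant function with value }b)\ \mathrel{R^j}\ \mathrm{wr}_j\circ b_{Z'_{j+1}}. \tag{3}
$$

*Step 4: the environment.* We choose $s_x\mathrel Re_x$ for every prefix variable $x$ of $M_0,\dots,M_m$. We proceed by induction on the size of the type of $x$, one coordinate $j$ at a time.

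Suppose that $j<m$ and $x=x_j$. The prefix variables of $M_{j+1}$ have smaller types than $x$, so $\mathrm{rd}_{j+1}$ and $\beta_{j+1}$ are already defined. Let $e_x^j$ be the name of $\mathrm{wr}_j\circ\mathrm{rd}_{j+1}$, padded from $\sigma_{j+1}\to\rho_j$ to the whole type of $x$. Let $s_x^j$ apply $\beta_{j+1}$ to the argument in the position of $M_{j+1}$ and ignore the others. These are related by (2) and (3).

In all other cases, pad a constant. Use the constant $1$ if $j=m$ and $x=x_m$, and the constant $0$ otherwise.

*Step 5: evaluation.* Evaluate erased terms in the environment $(s_x)$. Then $\beta_j(M_j^\circ)$ is coordinate $j$ of $A_j^\circ$. For $j<m$ this equals $\beta_{j+1}(M_{j+1}^\circ)$, and for $j=m$ it equals $1$. Thus $\beta_0(M^\circ)=1$. The same computation gives $\beta_0(N^\circ)=0$, because the head of $N_m$ is not $x_m$. By Step 1 and (2),

$$
1_{Y_0}=\mathrm{rd}_0\circ|M|=\mathrm{rd}_0\circ|N|=0_{Y_0}.\qquad∎
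$$

**Theorem 3.6 (New equations force irrelevance).** *Suppose that $M=N$ has a clash, and let $w$ be the word spelled by the locks of its trace, omitting the unlocks. Then $M=N$ entails $\mathrm{Irr}(w)$. Hence a model separates all distinct terms if and only if it validates no irrelevance axiom.*

*Proof.* Fix $X$ and put $Y_k=\mathbb B_X$. If $c_i=L_p$, take $Y_{i-1}=T_pY_i$ and $g_i=\mathrm{id}$. If $c_i=U_p$, take $Y_{i-1}=Y_i$ and $g_i=\eta$. This is a flow with $Y_0=T_w\mathbb B_X$. Apply Lemmas 3.5 and 3.1. ∎

**Corollary 3.7 (Completeness).** *Two canonical terms agree in all models if and only if they are identical. Two metalanguage terms of the same type agree in all models if and only if they become $\beta\eta$-equal when every monad is replaced by the identity.*

*Proof.* The category $\mathbf{Set}$ with identity monads validates no irrelevance axiom, so it separates distinct canonical terms. If two metalanguage terms become $\beta\eta$-equal, they agree in this model. The canonical terms supplied by Lemma 2.1 are then identical, and Theorem 2.3 gives agreement in all models. For the converse, use the free cartesian closed category with identity monads. ∎

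## 4 Case studies

We use one family of models throughout Sections 4.1–4.3. A *labelled forest* is a poset $V$ in which the elements below any node form a finite chain, together with a partial labelling of the nodes by $I$. The *word of a node* lists the labels from its root up to the node.

On the topos $\mathbf{Set}^V$ of covariant functors, let $T_p$ be restriction to the nodes labelled $p$, followed by right Kan extension. This monad is idempotent and preserves limits, so $\mathbf{Set}^V$ is a model. Explicitly,

$$
T_pX(v)=\prod\,\{X(u): u\text{ is minimal among the $p$-nodes }\ge v\}.
$$

Hence $T_{p_1\cdots p_n}X(v)$ is a product of sets $X(v_n)$. It is indexed by the sequences $v=v_0\le v_1\le\dots\le v_n$ in which each $v_i$ is a minimal $p_i$-node above or equal to $v_{i-1}$. We call these sequences *greedy*.

**Lemma 4.1.** *$\mathrm{Irr}(w)$ fails in $\mathbf{Set}^V$ if and only if $w\sqsubseteq w'$ for the word $w'$ of some node.*

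*Proof.* If there is no such node, there are no greedy sequences, and $T_wX$ is terminal. Otherwise, choosing earliest occurrences along the branch gives a greedy sequence from its root. For the constant functor $X=\{0,1\}$, the set $T_wX$ at that root has at least two elements. Apply Lemma 3.1. ∎

### 4.1 Proof-irrelevant locks

For any number of locks, irrelevance axioms have only the consequences given by Lemma 3.3.

**Theorem 4.2.** *Let $W\subseteq I^*$. The axioms $\mathrm{Irr}(w)$, for $w\in W$, entail $M=N$ if and only if every clash has a word $w_i$ with $w\sqsubseteq w_i$ for some $w\in W$. Otherwise there is a countermodel $\mathbf{Set}^V$ with $V$ a finite tree. The theory of these axioms is finitely axiomatizable and decidable.*

*Proof.* The condition is sufficient by Lemmas 3.1 and 3.3.

Suppose that some clash violates it. We build $V$ from its trace, starting with an unlabelled root $v_0$. If $c_i=L_p$, let $v_i$ be a new child of $v_{i-1}$, labelled $p$. If $c_i=U_p$, let $v_i$ be the greatest $p$-node below or equal to $v_{i-1}$. Every node is some $v_i$, and its word is $w_i$. By Lemma 4.1, $\mathbf{Set}^V$ validates the axioms.

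For $v\in V$, let $D_v$ be the bit with $D_v(u)=\{0,1\}$ when $u\le v$, and with $D_v(u)$ a singleton otherwise. The transitions between two-element sets are identities. These bits have two properties.

- If $v'\le v$, there is a morphism of bits $D_v\to D_{v'}$ which is the identity at the nodes $\le v'$.
- If $v'$ is the greatest $p$-node $\le v$, then $T_pD_v\cong D_{v'}$ as bits. Indeed, the product $T_pD_v(u)$ has exactly one two-element factor when $u\le v'$, and none otherwise.

So $Y_i=D_{v_i}$ is a flow. For a lock use $T_pD_{v_i}\cong D_{v_i}\to D_{v_{i-1}}$. For an unlock use $D_{v_i}\cong T_pD_{v_{i-1}}$. Since $D_{v_0}$ is not collapsed, Lemma 3.5 shows that $M=N$ fails.

By Higman's lemma [10], every set $W$ of words over a finite alphabet has a finite subset $W_0$ such that each word of $W$ contains a word of $W_0$ as a subsequence. Replacing $W$ by $W_0$ leaves the condition unchanged and makes it decidable. ∎

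### 4.2 At most two locks

**Theorem 4.3.** *Let $|I|\le2$. Every equation is equivalent to finitely many irrelevance axioms. Theories correspond bijectively to the $\sqsubseteq$-upward closed subsets of $I^*$. Each theory is decidable and is axiomatized by at most two irrelevance axioms.*

*Proof.* Fix a clash of $M=N$. Let $n_i$ be the number of maximal blocks of equal letters in $w_i$, and let $n=\max_i n_i$. We show that $M=N$ entails $\mathrm{Irr}(w_i)$ for an index $i$ with $n_i=n$. By Lemma 3.3, these axioms, one for each clash, are then equivalent to $M=N$.

If the trace is empty, apply Theorem 3.6. Otherwise $w_1,\dots,w_k$ are nonempty and begin with the same letter. There are at most two letters, so contracting the blocks of $w_i$ gives the prefix of length $n_i$ of a single alternating word $h=p_1\cdots p_n$. For an object $X$, put

$$
Q_d=T_{p_d}\cdots T_{p_n}\mathbb B_X\quad(1\le d\le n),\qquad Q_0=Q_1,\qquad Y_i=Q_{n_i}.
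$$

We make these bits into a flow. Let $c_i$ be $L_p$ or $U_p$, and put $d=n_i$. Since $w_i$ ends in $p$, we have $p=p_d$.

- If $c_i=L_p$, then $n_{i-1}$ is $d$ or $d-1$. Take $\mu:T_pQ_d\to Q_d$. When $n_{i-1}=d-1\ge1$, follow it by the unit $Q_d\to Q_{d-1}$.
- If $c_i=U_p$, the removed suffix contains no $p$, so it is at most one block. Thus $n_{i-1}$ is $d$ or $d+1$. Take $\eta:Q_d\to T_pQ_d$ in the first case, and the identity $Q_d=T_pQ_{d+1}$ in the second.

All these maps preserve points, and $Y_0=T_h\mathbb B_X$. By Lemmas 3.5 and 3.1, $M=N$ entails $\mathrm{Irr}(h)$. It therefore entails $\mathrm{Irr}(w_i)$ whenever $n_i=n$.

A theory is thus determined by the set of words $w$ for which it contains $\mathrm{Irr}(w)$. This set is upward closed by Lemma 3.1. The equation $\mathrm{Irr}(v)$ has one clash, whose words are the prefixes of $v$. So Theorem 4.2 shows that every upward closed set arises, and also gives decidability.

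Finally, every word is $\sqsubseteq$-equivalent to a unique alternating word. For alternating words, $v\sqsubseteq w$ holds exactly when $v=w$ or $v$ is shorter than $w$. A nonempty upward closed set is therefore generated by its shortest alternating words, of which there are at most two. ∎

The complete list of theories is as follows.

| Locks | Axioms of the theories | Number |
|---|---|---|
| none | no axiom; $\mathrm{Irr}(\varepsilon)$ | $2$ |
| $p$ | no axiom; $\mathrm{Irr}(p)$; $\mathrm{Irr}(\varepsilon)$ | $3$ |
| $p,q$ | no axiom; $\mathrm{Irr}(h)$ for one alternating word $h$; the axioms for both alternating words of one positive length | $\aleph_0$ |

### 4.3 Three locks

Let $p,q,r\in I$ be distinct. For $n\ge2$, write $\alpha_n=(pq)^n=p_1\cdots p_{2n}$. In the context
$$g:L_rL_qa\to L_{\alpha_n}b,\quad x:a,\quad y:a,$$
let $E_n$ be the equation $K_n(x)=K_n(y)$, where

$$
K_n(z)\;=\;L_{p_1}\cdots L_{p_{2n}}\,L_r\;U_{p_{2n}}\cdots U_{p_1}\big(g\,(L_rL_qz)\big)\ \Leftarrow\ L_{\alpha_n}L_r\,b .
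$$

To derive $K_n(z)$, introduce each $U_{p_i}$ by *(Nested Unlock)* at the lock $L_{p_i}$. This derivation shows that $E_n$ asserts the constancy of the composite

$$
X\xrightarrow{\ \eta_{rq}\ }T_rT_qX\xrightarrow{\ g\ }T_{\alpha_n}Y\xrightarrow{\ T_{\alpha_n}\eta\ }T_{\alpha_n}T_rY, \tag{4}
$$

where $g$ is a variable of the exponential type.

For $m\ge2$, let $V_m$ be the tree with two branches that share only the root $u_1$:

$$
u_1<u_2<\dots<u_{2m+1}\ \text{ spelling }(pq)^m\,r,\qquad\qquad u_1<l_1<l_2\ \text{ spelling }p\,r\,q .
$$

**Lemma 4.4.** *For $m,n\ge2$, the equation $E_n$ is valid in $\mathbf{Set}^{V_m}$ if and only if $m\ne n$.*

*Proof.* *Case $n>m$.* The axiom $\mathrm{Irr}(\alpha_n)$ is valid by Lemma 4.1. So $E_n$ is valid by Lemma 3.1.

*Case $n<m$.* The two sides are natural transformations into $T_{\alpha_n}T_rY$, and we compare their components.

At $l_1$ and $l_2$ the target is a singleton, because no $p$-node lies above these nodes. At $u_i$ with $i\ge2$, the set $T_rT_qX(u_i)$ is a singleton. The two arguments supplied to $g$ therefore agree at $u_i$, and so do the two sides.

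It remains to consider $u_1$. Since $n\ge2$, no greedy sequence for $\alpha_nr$ enters the short branch. From $u_1$ the only such sequence selects $u_1,\dots,u_{2n},u_{2m+1}$. From $u_2$ the only one selects $u_3,\dots,u_{2n+2},u_{2m+1}$, and it exists because $n<m$. Thus

$$
T_{\alpha_n}T_rY(u_1)\cong Y(u_{2m+1})\cong T_{\alpha_n}T_rY(u_2).
$$

The transition between these sets is natural in $Y$, so it is the identity by the Yoneda lemma. The two sides agree at $u_2$, and hence by naturality they agree at $u_1$.

*Case $n=m$.* Let $X$ and $Y$ be the constant functor $\{0,1\}$. Then $T_rT_qX(u_1)=X(l_2)$ and $T_{\alpha_m}Y(u_1)=Y(u_{2m})$. At every other node, $T_{\alpha_m}Y$ is a singleton. The identity of $\{0,1\}$ at $u_1$ therefore extends to a natural transformation $g:T_rT_qX\to T_{\alpha_m}Y$. For this $g$, the component of (4) at $u_1$ is the identity. So $E_m$ fails for $x=0$ and $y=1$. ∎

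**Theorem 4.5.** *Let $|I|\ge3$. No $E_n$ is entailed by the other $E_{n'}$, and no $E_n$ is equivalent to a set of irrelevance axioms. There are $2^{\aleph_0}$ theories, even among the theories of single models $\mathbf{Set}^V$. Some of these are neither decidable nor finitely axiomatizable.*

*Proof.* The model $\mathbf{Set}^{V_n}$ refutes $E_n$ and validates all the others.

Let $V'_n$ be the disjoint union of two chains, spelling $(pq)^nr$ and $prq$. By Lemma 4.1, the models over $V_n$ and $V'_n$ validate the same irrelevance axioms. But $E_n$ is valid over $V'_n$. On the first chain $T_rT_qX$ is terminal, and on the second $T_{\alpha_n}T_rY$ is terminal. So no set of irrelevance axioms is equivalent to $E_n$.

For $J\subseteq\{2,3,\dots\}$, let $V_J$ be the disjoint union of the trees $V_m$ with $m\in J$. The model $\mathbf{Set}^{V_J}$ is the product of the models $\mathbf{Set}^{V_m}$, so it validates $E_n$ exactly when $n\notin J$. This gives $2^{\aleph_0}$ distinct theories. There are no more, because there are countably many equations. Only countably many theories are decidable or finitely axiomatizable. ∎

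This completes the proof of the Main Theorem.

### 4.4 Locks as function types

The encodings of locks in LF [2] and in Coq [3] read $L_p\sigma$ as $P_p\to\sigma$, where $P_p$ is a type of evidence. The monad $(-)^{P}$ is idempotent exactly when the two projections $P\times P\to P$ agree, that is, when $P$ is subterminal. Call a model *propositional* if each $T_p$ is $(-)^{P_p}$ for a subterminal object $P_p$. In these models the phenomenon of Section 4.3 does not occur.

**Theorem 4.6.** *An equation is valid in a propositional model if and only if, for each clash, the axiom $\mathrm{Irr}(w)$ of Theorem 3.6 is valid there. The theories of classes of propositional models correspond bijectively to the upward closed families of subsets of $I$. For $|I|=0,1,2,3,4,\dots$ they are therefore counted by the Dedekind numbers $2,3,6,20,168,\dots$*

*Proof.* Necessity is Theorem 3.6.

For sufficiency, translate $L_pM$ as $\lambda z{:}P_p.M$, and $U_pA$ as $A\,z$, where $z$ is bound by an enclosing $p$-lock. The choice of $z$ is immaterial because $P_p$ is subterminal. This translation computes $|M|$, since $\mathsf{let}\ x=A\ \mathsf{in}\ \lambda z.M$ equals $\lambda z.M[A\,z/x]$.

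At a clash, the context $\Delta$ of the translated term has a variable of type $P_p$ for each letter $p$ of $w$. Let $P$ be the product of these objects. Then $\Delta\times P\cong\Delta$ and $T_wX\cong X^P$, so
$$\mathcal C(\Delta,X)\cong\mathcal C(\Delta,T_wX).$$
If $\mathrm{Irr}(w)$ is valid, the two clashing bodies have the same denotation. If this holds at every clash, the whole terms have the same denotation.

Since $T_w\cong(-)^P$, validity of $\mathrm{Irr}(w)$ depends only on the set of letters of $w$. By Lemma 3.1, the sets for which it is valid form an upward closed family.

To realize such a family $\mathcal U$, take for each $S\notin\mathcal U$ the model $\mathbf{Set}$ with $P_p=1$ for $p\in S$ and $P_p=\emptyset$ otherwise. This model validates $\mathrm{Irr}(w)$ exactly when $w$ has a letter outside $S$. All these models together validate it exactly when the set of letters of $w$ belongs to $\mathcal U$. ∎

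## 5 Related work

The closest earlier result is Statman's maximality theorem [4]. Simpson [5] and Došen and Petrić [6] give its categorical form: a cartesian closed category that validates a new equation is a preorder. This is the case $I=\emptyset$ of Theorem 3.6. Extracting a difference along a branch is Böhm's idea, and a logical relation with a finite type hierarchy also appears in [6]. Lemma 3.5 adds control over how the difference passes through each lock and unlock. Došen and Petrić also prove coherence and maximality results for modalities without function types [15]. We know of no earlier classification of the equational theories of idempotent monads on cartesian closed categories.

The syntax of locks, their monadic reading and the rule *(Nested Unlock)* come from [1, 2]. Stacks are the contexts of Fitch-style modal calculi. Clouston [11] proves coherence for such calculi for idempotent comonads and for well-pointed endofunctors, assuming that the modality has a left adjoint. Theorem 2.3 is of the same kind, but assumes no left adjoint. The functors $F_\Xi$ follow the usual translation of a Fitch-style sequent into a formula, and a related semantics is due to Nishiwaki, Kakutani and Murase [12]. Normalization is known for several Fitch-style calculi [13] and for multimodal type theory [14]. Those results decide the equality of a given calculus, whereas ours concern all its schematic extensions.

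Families of monads describe information flow in the dependency core calculus [16]. The sealing calculus of Shikuma and Igarashi [17] has a syntax close to that of locks, and a translation by proof-irrelevant keys like the one in Section 4.4. Its typing judgements record sets of levels, while the stacks of $\mathsf{CL}_I$ also record their order. Pfenning [18] treats proof irrelevance as a modality of LF. The models of Section 4 are instances of the left exact and open modalities studied in [19].

Two questions are not settled here. We do not treat dependent types, where a constraint may mention bound variables. We also do not know whether a *finitely* axiomatized theory of three locks can be undecidable.

## References

1. F. Honsell, L. Liquori, P. Maksimović, I. Scagnetto. Gluing together proof environments: canonical extensions of LF type theories featuring locks. LFMTP 2015. arXiv:1507.08051.
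2. F. Honsell, L. Liquori, P. Maksimović, I. Scagnetto. $\mathsf{LLF}_{\mathcal P}$: a logical framework for modeling external evidence, side conditions, and proof irrelevance using monads. *Log. Methods Comput. Sci.* 13(3:2), 2017.
3. F. Alessi, A. Ciaffaglione, P. Di Gianantonio, F. Honsell, M. Lenisa. A definitional implementation of the Lax Logical Framework $\mathsf{LLF}_{\mathcal P}$ in Coq, for supporting fast and loose reasoning. arXiv:1910.10848.
4. R. Statman. λ-definable functionals and βη conversion. *Arch. Math. Logik Grundlag.* 23, 1983.
5. A. K. Simpson. Categorical completeness results for the simply-typed lambda-calculus. TLCA 1995.
6. K. Došen, Z. Petrić. The maximality of the typed lambda calculus and of cartesian closed categories. arXiv:math/9911073.
7. E. Moggi. Notions of computation and monads. *Inform. and Comput.* 93, 1991.
8. P. T. Johnstone. *Sketches of an Elephant*. Oxford University Press, 2002.
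9. P. N. Benton, G. M. Bierman, V. de Paiva. Computational types from a logical perspective. *J. Funct. Programming* 8, 1998.
10. G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.
11. R. Clouston. Fitch-style modal lambda calculi. FoSSaCS 2018. arXiv:1710.08326.
12. Y. Nishiwaki, Y. Kakutani, Y. Murase. Modality via iterated enrichment. MFPS 2018.
13. N. Valliappan, F. Ruch, C. Tomé Cortiñas. Normalization for Fitch-style modal calculi. *Proc. ACM Program. Lang.* 6 (ICFP), 2022.
14. D. Gratzer. Normalization for multimodal type theory. *Log. Methods Comput. Sci.* 22(1), 2026.
15. K. Došen, Z. Petrić. Coherence for modalities. arXiv:0809.2494.
16. M. Abadi, A. Banerjee, N. Heintze, J. G. Riecke. A core calculus of dependency. POPL 1999.
17. N. Shikuma, A. Igarashi. Proving noninterference by a fully complete translation to the simply typed λ-calculus. *Log. Methods Comput. Sci.* 4(3), 2008.
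18. F. Pfenning. Intensionality, extensionality, and proof irrelevance in modal type theory. LICS 2001.
19. E. Rijke, M. Shulman, B. Spitters. Modalities in homotopy type theory. *Log. Methods Comput. Sci.* 16(1), 2020.
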